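\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\def\x{\bm{x}} \def\y{\bm{y}} \def\z{\bm{z}} \def\e{\bm{e}}
\def\q{\bm{q}} \def\rr{\bm{r}} \def\uu{\bm{u}} \def\w{\bm{w}}
\def\vv{\bm{v}} \def\dd{\bm{d}} \def\ba{\bm{a}} \def\bb{\bm{b}}
\def\mm{\bm{m}} \def\bxi{\bm{\xi}} \def\bphi{\bm{\phi}}
\def\beps{\bm{\varepsilon}} \def\xs{\hat{\bm{x}}^\star}
\def\A{\mathbf{A}} \def\B{\mathbf{B}} \def\E{\mathbf{E}} \def\HH{\mathbf{H}}
\def\I{\mathbf{I}} \def\K{\mathbf{K}} \def\M{\mathbf{M}} \def\N{\mathbf{N}}
\def\Q{\mathbf{Q}} \def\R{\mathbf{R}} \def\Rt{\tilde{\mathbf{R}}}
\def\D{\mathbf{D}} \def\U{\mathbf{U}} \def\V{\mathbf{V}} \def\W{\mathbf{W}}
\def\X{\mathbf{X}} \def\Y{\mathbf{Y}} \def\Z{\mathbf{Z}} \def\LL{\mathbf{L}}
\def\Gam{\mathbf{\Gamma}} \def\Sig{\mathbf{\Sigma}}
\def\cE{\mathcal{E}} \def\cS{\mathcal{S}} \def\cB{\mathcal{B}}
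\def\cF{\mathcal{F}} \def\cY{\mathcal{Y}}
\def\T{\mathsf{T}} \def\MSE{\mathrm{MSE}} \def\reals{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\sf An Optimal-Transport Gain Is Minimax within a Factor of Two\\ for Tracking a Strongly Convex Optimizer under Random-Walk Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimization filter tracks the optimizer of a stochastic time-varying convex problem by weighting a prediction against a correction with a matrix gain. We ask how to choose this gain, and whether any other algorithm can do better. We consider $\mu$-strongly convex composite costs with no restriction on the condition number, a prediction error that is a random walk of time-averaged covariance $\Q$, and gradient noise of time-averaged covariance $\R$. We prove that the minimax time-averaged mean-square error, over all causal algorithms, lies between $\cE$ and $2\cE$, where $\cE=\tr(\Q^2+\Q^{1/2}\R\Q^{1/2}/\mu^2)^{1/2}-\tr\Q$. The factor two tends to one as the drift slows down. The upper bound is achieved by a static, Hessian-free filter whose gain is the optimal transport map from $\mathcal N(0,\Q+\R/\mu^2)$ to $\mathcal N(0,\Q)$. If the drift covariance is constant and fourth moments are bounded, a self-tuning filter achieves $2\cE$ without knowing $\Q$, $\R$ or $\mu$. We also determine the minimax error within a factor of eight for scalar contractive dynamics. For smooth unconstrained costs and any scalar rational drift model, we give bounds that match up to a factor $O(\kappa^2)$ and a fourfold change in the condition number $\kappa$.
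\end{abstract}

\section{Introduction}

Many decisions in control and signal processing solve a convex program whose data arrive as a noisy stream~\cite{survey}. The object to follow is then the \emph{filtered optimizer}
\begin{equation}\label{eq:problem}
\xs_k=\arg\min_{\x\in\reals^n}\ \E_{\y\sim\cY_k}[f(\x;\y)]+g(\x),\qquad k=1,2,\dots
\end{equation}
Here $f$ is smooth and strongly convex in $\x$, and $g$ is closed, convex and proper. The distribution $\cY_k$ drifts, and it is seen only through one sample $\y_k$ per step.

Simonetto and Massioni~\cite{SM} proposed to treat~\eqref{eq:problem} as a filtering problem. A prediction step acts as the dynamics, a correction step acts as the measurement, and a matrix gain $\K$ combines the two. Matrices $\Q$ and $\R$ describe the size and the correlations of the two errors. Their central question is which $\K$ gives the smallest tracking error.

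They offer two designs. The first is an extended Kalman filter, which needs $g\equiv0$ and Hessians, and comes without an error guarantee. The second allows any $g$ and optimizes an upper bound from dissipativity theory, whose distance from the best possible error is not known. They also point out the lack of a rule for choosing the covariances.

For a known linear model, Kalman's theory supplies a formula for the gain, a formula for the error, and a proof that no estimator does better. We look for the counterparts of these three results for Problem~\eqref{eq:problem}, in the worst case over the cost and the constraints. We work in the second-moment setting of Kalman filtering, with centered process noise and a time-averaged mean-square error. The guarantees of~\cite{SM} concern a different setting, with biased errors bounded in norm. Here bias is covered only in an upper bound (Proposition~\ref{prop:pert}).

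\subsection{Contributions}

Let $\mu$ be the strong convexity constant and $\Rt=\R/\mu^2$. We show that the role of the Riccati equation is played by
\begin{equation}\label{eq:OT}
\K(\Q+\Rt)\K=\Q,\qquad \K=\K^\T\succ0 .
\end{equation}

$\bullet$ For random-walk drift, the gain~\eqref{eq:OT} is minimax within a factor of two among all causal algorithms, over the class of costs with arbitrary $g$ and arbitrary smoothness constant. This holds for every $n$ and all $\Q,\R\succ0$. For slow drift we obtain the exact leading constant (Theorems~\ref{th:upper} and~\ref{th:minimax}).

$\bullet$ When the prediction contracts by a scalar factor $\rho<1$, the better of this filter and pure prediction is minimax within a factor of eight (Theorem~\ref{th:minimax}).

$\bullet$ For random-walk drift, one third of the lower bound is already forced by a single time-invariant Gaussian problem, with an isotropic quadratic cost and a fixed linear constraint (Theorem~\ref{th:stationary}).

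$\bullet$ For random-walk drift with constant covariance, and bounded fourth moments, we give a filter that uses no problem constant and satisfies the same factor-two bound (Theorem~\ref{th:tuning}).

$\bullet$ For $g\equiv0$ and condition number $\kappa$, the measurement may in addition be multiplied by a matrix at distance less than $2\sqrt\kappa/(\kappa+1)$ from the identity. For every scalar rational drift model, this yields a filter whose error is $O(\kappa^2)$ times the minimax error at condition number $4\kappa$. For random-walk drift the factor is an absolute constant (Theorem~\ref{th:smooth}).

\subsection{Related work}

Prediction-correction methods are surveyed in~\cite{survey}; see~\cite{BCS} for composite costs and~\cite{Maity} for noisy data. The proximal stochastic gradient method under drift is analyzed in~\cite{Cutler}. Minimax rates go back to~\cite{Besbes}, and recent results include~\cite{Sarkar,Khodadadian}. These rates measure drift and noise by scalar budgets, so they do not quantify what a matrix gain can achieve. Example~\ref{ex:main} shows that the improvement can be an unbounded factor. Casti and Zampieri~\cite{Casti} design Kalman-inspired and $\mathcal H_\infty$ algorithms for quadratic costs with isotropic rational drift. Their drift model motivates Section~\ref{sec:smooth}.

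The closest classical work is the small-gain theory of adaptive tracking~\cite{BR,LG,DJ}, continued recently in~\cite{Livieri}. It finds the best matrix gain for a given smooth linearization. Quadratic matrix equations and traces of square roots like ours already appear there. Our question is different, since one gain must serve all curvatures and all constraints, at any drift speed.

The correction step we use is the implicit gradient filter, whose stability and mean-square error are studied in~\cite{Donker}. The proof of Theorem~\ref{th:upper} is a short dissipation argument of the same general type. The main novelty lies in the matching lower bounds and in the self-tuning result.

We borrow several other ideas. The solution of~\eqref{eq:OT} is the optimal transport map between two Gaussian laws~\cite{Olkin}. An equation of the same form gives the price impact matrix of the multivariate Kyle model~\cite{Kyle}, and that analogy suggested our tuning rule. Covariance matching is a classical heuristic in adaptive filtering~\cite{Mehra}. Using Kalman's return-difference inequality to obtain robustness to nonlinearities is due to~\cite{Safonov}.

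\medskip
{\bf Organization.} Section~\ref{sec:form} states the model. Section~\ref{sec:general} treats composite costs, Section~\ref{sec:tuning} the self-tuning filter, and Section~\ref{sec:smooth} smooth unconstrained costs. The proofs are collected in the Appendix.

{\bf Notation.} Vectors and matrices are boldfaced. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. We set $\|\x\|_\A^2=\x^\T\A\x$ and $\langle\A,\B\rangle=\tr(\A^\T\B)$. The expression $\tr\A^{1/2}$ is the trace of the matrix square root.

\section{Problem formulation and assumptions}\label{sec:form}

Let $\cF_k$ be the $\sigma$-algebra of everything up to time $k$. At step $k$, a possibly random distribution $\cY_k$ is generated. Then $\y_k$ is drawn with conditional law $\cY_k$ given $(\cF_{k-1},\cY_k)$.

\begin{assumption}\label{as:cost}
For every $\y$, the function $f(\cdot;\y)$ is $\mu$-strongly convex and $L$-smooth. The expectation in~\eqref{eq:problem} is finite for all $\x$. The function $g$ is closed, convex and proper.
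\end{assumption}

We define the measurement noise at the optimizer only:
\[
\rr_k=\nabla f(\xs_k;\y_k)-\E_{\y\sim\cY_k}[\nabla f(\xs_k;\y)].
\]
It is centered given $(\cF_{k-1},\cY_k)$. The optimality condition of~\eqref{eq:problem} reads
\begin{equation}\label{eq:incl}
\rr_k\in\nabla f(\xs_k;\y_k)+\partial g(\xs_k).
\end{equation}

\begin{assumption}\label{as:dyn}
For a known $\rho\in[0,1]$ and known $\cF_{k-1}$-measurable vectors $\ba_k$,
\[
\xs_k=\rho\,\xs_{k-1}+\ba_k+\q_k,\qquad \E[\q_k\mid\cF_{k-1}]=\bm0,
\]
and $\xs_0$ is square integrable.
\end{assumption}

For instance, let $\x^{\rm f}_k$ be a forecast of the optimizer built from historical data, and take $\ba_k=\x^{\rm f}_k-\rho\x^{\rm f}_{k-1}$. The forecast error is then white for $\rho=0$ and a random walk for $\rho=1$. We call $\rho=1$ \emph{random-walk drift}, although the increments need only be martingale differences.

\begin{assumption}\label{as:noise}
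The vectors $\q_k,\rr_k$ are square integrable. For given $\Q,\R\succ0$, the following limits exist and satisfy
\[
\lim_{T\to\infty}\frac1T\sum_{k=1}^T\E[\q_k\q_k^\T]\preceq\Q,\qquad
\lim_{T\to\infty}\frac1T\sum_{k=1}^T\E[\rr_k\rr_k^\T]\preceq\R .
\]
\end{assumption}

The covariances may thus vary in time, as they do in~\cite{SM}. An \emph{algorithm} is any rule, possibly randomized, that computes $\x_k$ from $f$, $g$ and $(\y_j,\ba_j)_{j\le k}$. Its memory and computation are unlimited. Its error is
\[
\MSE=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\E\|\x_k-\xs_k\|^2 .
\]
For fixed $(\mu,\rho,\Q,\R)$, let $\MSE^\star$ be the infimum over algorithms of the supremum of $\MSE$ over all problems satisfying Assumptions~\ref{as:cost}--\ref{as:noise}. The supremum includes all $g$ and all finite $L$. Our lower bounds remain valid when the algorithm knows the law of the whole process.

\section{The general case}\label{sec:general}

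\subsection{A static gain filter}

Algorithm~\ref{alg:static} places the gain inside the correction, as a metric. Its iterates therefore stay in the domain of $g$ for every gain. If $f=\frac\mu2\|\x-\y\|^2$ and $g\equiv0$, it reduces to the familiar update $\x_k=(\I-\K)\x_{k|k-1}+\K\y_k$.

\begin{algorithm}
\caption{A static gain filter}\label{alg:static}
\begin{algorithmic}[1]
\Require A point $\x_0$ and a symmetric gain $0\prec\K\preceq\I$. Set $\X=\mu(\K^{-1}-\I)$.
\For{$k\ge1$}
\State Prediction: $\x_{k|k-1}=\rho\,\x_{k-1}+\ba_k$
\State Correction: $\x_k=\arg\min_{\x}\ f(\x;\y_k)+g(\x)+\frac12\|\x-\x_{k|k-1}\|_\X^2$
\EndFor
\end{algorithmic}
\end{algorithm}

Define
\begin{equation}\label{eq:J}
J(\K)=\tfrac12\tr\big[(\I-\K)^2\K^{-1}\Q\big]+\tfrac12\tr[\K\Rt].
\end{equation}
With $\D=(\Q^2+\Q^{1/2}\Rt\Q^{1/2})^{1/2}$, let
\[
\K_\star=\Q^{1/2}\D^{-1}\Q^{1/2},\qquad
\cE=\cE(\Q,\R)=\tr\D-\tr\Q,\qquad
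\cS=\tr(\Q^{1/2}\Rt\Q^{1/2})^{1/2}.
\]

\begin{theorem}\label{th:upper}
Under Assumptions~\ref{as:cost}--\ref{as:noise}, Algorithm~\ref{alg:static} satisfies, from any initial point,
\[
\MSE\le\frac{2J(\K)}{2-\|\K\|}.
\]
The gain $\K_\star$ solves~\eqref{eq:OT}, satisfies $0\prec\K_\star\preceq\I$, and minimizes $J$. Moreover $J(\K_\star)=\cE$.
\end{theorem}

The correction need not be solved exactly, and the prediction may be biased.

\begin{proposition}\label{prop:pert}
In the setting of Theorem~\ref{th:upper}, add to the dynamics an unknown $\cF_{k-1}$-measurable term $\bb_k$ with $\|\bb_k\|\le\Delta$. Compute the correction by $C$ proximal gradient steps from $\x_{k|k-1}$, with step size $1/L$ and proximal term $g+\frac12\|\cdot-\x_{k|k-1}\|_\X^2$. Let $\kappa=L/\mu$, $\vartheta=(1-1/\kappa)^C$ and $\omega=2\kappa\vartheta/(1-\vartheta)$. If $\omega<1/4$, then
\[
(1-4\omega)\sqrt{\MSE}\le\sqrt{\frac{2J(\K)}{2-\|\K\|}}+3\Delta\|\K^{-1}-\I\|+2\omega\big(\sqrt{\tr\Q}+\Delta\big).
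\]
\end{proposition}

Each step uses one gradient and one proximal map of $g$ in the fixed metric $\X+L\I$. The latter can cost more than a Euclidean proximal map. To handle bias, one can raise the eigenvalues of $\K_\star$ to at least some $\chi\in(0,1]$. With exact corrections this gives $\MSE=O(\cE+\chi\tr\Rt+\Delta^2/\chi^2)$, where the last two terms are the scalar trade-off of~\cite{Cutler}.

\subsection{Optimality among all algorithms}

Our main result says that the bound of Theorem~\ref{th:upper} is essentially the best possible.

\begin{theorem}\label{th:minimax}
Let $n\ge1$, $\mu>0$ and $\Q,\R\succ0$.
\begin{enumerate}
\item[(a)] If $\rho=1$, then
\[
\cE\ \le\ \MSE^\star\ \le\ \frac{2\cE}{2-\|\K_\star\|}\ \le\ 2\cE .
\]
If also $\Q\preceq\gamma^2\Rt$ with $0<\gamma\le1$, then $(1-\gamma)\,\cS\le\MSE^\star\le\cS/(1-\gamma/2)$.
\item[(b)] If $\rho<1$, then
\[
\frac18\min\Big\{2\cE,\frac{\tr\Q}{1-\rho^2}\Big\}\ \le\ \MSE^\star\ \le\ \min\Big\{2\cE,\frac{\tr\Q}{1-\rho^2}\Big\}.
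\]
\end{enumerate}
The upper bounds are achieved by Algorithm~\ref{alg:static} with gain $\K_\star$ or, for the second term in (b), by the pure prediction $\x_k=\rho\x_{k-1}+\ba_k$.
\end{theorem}

For random-walk drift, then, Hessians, gain scheduling and stored data can together improve the worst-case error by at most a factor of two. For slow drift they do not improve its leading term. Part (b) echoes the all-or-nothing tuning of the scalar gain in~\cite[Proposition~2]{SM}: up to a constant, one either uses $\K_\star$ or ignores the data.

The problems used to prove Theorem~\ref{th:minimax} switch between ill-conditioned quadratics, and their covariances vary in time. For $\rho=1$, both features can be removed at the price of a factor of three.

\begin{theorem}\label{th:stationary}
Let $\rho=1$ and $\eta>0$. There is a problem satisfying Assumptions~\ref{as:cost}--\ref{as:noise} on which every algorithm has $\MSE\ge\cE/3-\eta$, with the following properties. The cost is $f(\x;\y)=\frac\mu2\|\x-\y\|^2$, and $g$ is the indicator of a fixed linear subspace. The sequences $(\q_k)$ and $(\rr_k)$ are independent and i.i.d.\ Gaussian, with covariances $\preceq\Q$ and $\R$.
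\end{theorem}

In this problem the Lagrange multiplier of the constraint fluctuates widely, which our assumptions allow. It follows that $\K_\star$ is minimax within a factor of six for every fixed $L\ge\mu$, as long as $g$ is unrestricted.

\begin{example}[Recurring example]\label{ex:main}
Let $\rho=1$. Take unit vectors $\vv_1,\vv_2\in\reals^2$ at an angle $\varphi\in(0,\pi/2]$, and set
\[
\Q=\vv_1\vv_1^\T+t\,\vv_2\vv_2^\T,\qquad \Rt=t\,\vv_1\vv_1^\T+\vv_2\vv_2^\T .
\]
As $t\to0$, we have $\cE\to\sqrt{1+\cos^2\varphi}-1$. Compare this with the nominal problem $f=\frac\mu2\|\x-\y\|^2$, $g\equiv0$, with i.i.d.\ Gaussian noises of covariances $\Q$ and $\R$.

A scalar gain $\chi$ has error $(1+t)\frac{(1-\chi)^2+\chi^2}{\chi(2-\chi)}\ge\frac12$ on the nominal problem. For $\varphi=\pi/2$, the worst-case error of $\K_\star$ is smaller than this by an unbounded factor.

The nominal problem decouples in the basis $\vv_1,\vv_2$, so its Kalman error tends to zero for every $\varphi$. For $\varphi<\pi/2$, the nominal Riccati equation therefore underestimates $\MSE^\star$ by an unbounded factor.
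\end{example}

\section{A self-tuning filter}\label{sec:tuning}

Estimating $\Q$ and $\R$ and inserting them in~\eqref{eq:OT} is not possible in general. Under constraints, the expected gradient at the optimizer is an unknown moving vector, and its motion is confounded with $\rr_k$.

Equation~\eqref{eq:OT} suggests another rule: the covariance of the corrections $\dd_k=\x_k-\x_{k|k-1}$ should not exceed that of the drift. Algorithm~\ref{alg:tuning} treats $\X$ as the multiplier of this constraint and updates it by dual ascent.

The drift covariance can be estimated over long lags. Let $\tilde\x_k$ be the minimizer of $f(\cdot;\y_k)+g$, which is needed only when $k$ is a square. Set
\[
\bm\delta_j=\tilde\x_{j^2}-\tilde\x_{(j-1)^2}-\sum_{(j-1)^2<i\le j^2}\ba_i,\qquad
\hat\Q_k=\frac1{\lfloor\sqrt k\rfloor^2}\sum_{j=2}^{\lfloor\sqrt k\rfloor}\bm\delta_j\bm\delta_j^\T .
\]
Let $\Pi_k$ be the Frobenius projection onto $\{\X\succeq0:\|\X\|_F\le k^{1/10}\}$.

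\begin{algorithm}
\caption{A self-tuning filter}\label{alg:tuning}
\begin{algorithmic}[1]
\Require A point $\x_0$. Set $\X_1=\bm0$.
\For{$k\ge1$}
\State Prediction: $\x_{k|k-1}=\x_{k-1}+\ba_k$
\State Correction: $\x_k=\arg\min_{\x}\ f(\x;\y_k)+g(\x)+\frac12\|\x-\x_{k|k-1}\|_{\X_k}^2$
\State Set $\bar\dd_k=\dd_k$ if $\|\dd_k\|\le k^{1/10}$, and $\bar\dd_k=\bm0$ otherwise
\State Tuning: $\X_{k+1}=\Pi_k\big[\X_k+k^{-1/2}\big(\bar\dd_k\bar\dd_k^\T-\Pi_k[\hat\Q_k]\big)\big]$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:tuning}
Let Assumptions~\ref{as:cost}--\ref{as:noise} hold with $\rho=1$. Suppose that $\E[\q_k\q_k^\T\mid\cF_{k-1}]=\Q_0$ for a fixed matrix $\Q_0\preceq\Q$, and that $\sup_k\E[\|\q_k\|^4+\|\rr_k\|^4]<\infty$. Then Algorithm~\ref{alg:tuning} satisfies
\[
\MSE\le\min\{2\cE,\ \cS\}.
\]
\end{theorem}

The algorithm uses none of $\Q_0,\Q,\R,\mu,L$. The problem of Theorem~\ref{th:stationary} meets the extra hypotheses. Hence this one algorithm is minimax within a factor of six on the restricted class, simultaneously for all $(\mu,\Q,\R)$.

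\section{The unconstrained case and general drift models}\label{sec:smooth}

If $g\equiv0$ and $\kappa=L/\mu>1$ is known, the gradient cannot be nearly orthogonal to the error. The cosine of their angle is at least
\[
\epsilon_\kappa=\frac{2\sqrt\kappa}{\kappa+1}.
\]
A filter can exploit this by multiplying the gradient by a matrix $\M$ that steers the noise away from the drift. In this setting we can also allow more general dynamics.

\begin{assumption}\label{as:h}
For a known rational transfer function $h(z)=\sum_{j\ge0}h_jz^{-j}$ with real coefficients and $h_0\ne0$, and known $\cF_{k-1}$-measurable vectors $\ba_k$,
\[
\xs_k=\ba_k+\sum_{j=0}^{k-1}h_j\q_{k-j},\qquad\E[\q_k\mid\cF_{k-1}]=\bm0 .
\]
\end{assumption}

The function $h$ need not be stable, so stochastic trends and seasonal terms are included. Let $\MSE^\star_\kappa$ be the minimax error under Assumptions~\ref{as:cost}, \ref{as:noise} and~\ref{as:h}, with $g\equiv0$ and $L=\kappa\mu$.

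Consider the scalar model in which Gaussian white noise of variance $q>0$ drives $h$, and the output is observed in independent Gaussian white noise of variance $r>0$. Let $p(q,r)$ be its steady-state Kalman filtering error. Define
\[
\cE_\epsilon=\min_{\|\I-\M\|\le\epsilon}\cE(\Q,\M\R\M^\T),\qquad
\cB_\epsilon=\inf_{\|\I-\M\|\le\epsilon}\ \inf_{(\uu_i)}\ \sum_{i=1}^np\big(\uu_i^\T\Q\uu_i,\ \uu_i^\T\M\Rt\M^\T\uu_i\big),
\]
where $(\uu_i)$ ranges over orthonormal bases.

For $\epsilon<\epsilon_\kappa$, put $\delta=1-\epsilon/\epsilon_\kappa$. Given $\M$ and $(\uu_i)$, let $\mathsf W$ be the causal linear operator that applies, along each $\uu_i$, the steady-state scalar Kalman filter for the $i$-th pair of variances above, with zero initial state. The \emph{filter bank} is defined by
\begin{equation}\label{eq:bank}
\x-\ba=\mathsf W(\x-\ba-\z),\qquad \z_k=\frac1{\delta\mu}\M\nabla f(\x_k;\y_k).
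\end{equation}
At each step this is one strongly monotone equation in $\x_k$.

\begin{theorem}\label{th:smooth}
Let $\kappa>1$, $0\le\epsilon<\epsilon_\kappa$ and $\delta=1-\epsilon/\epsilon_\kappa$.
\begin{enumerate}
\item[(a)] For random-walk drift, $h_j\equiv1$, we have $\ \frac14\cE_{\epsilon_\kappa}\le\MSE^\star_\kappa\le2\delta^{-2}\cE_\epsilon$.
\item[(b)] For every $h$ as in Assumption~\ref{as:h}, we have $\ \kappa^{-1}\cB_{\epsilon_\kappa}\le\MSE^\star_\kappa\le16\kappa\,\delta^{-4}\cB_\epsilon$.
\end{enumerate}
The upper bound in (a) comes from Algorithm~\ref{alg:static} with the correction $\delta^{-1}\M\nabla f(\x_k;\y_k)+\X(\x_k-\x_{k|k-1})=\bm0$. The one in (b) comes from~\eqref{eq:bank}.
\end{theorem}

Taking $\epsilon=\epsilon_{4\kappa}$ gives $\delta\ge1/5$. On costs of condition number $\kappa$, the two filters then have errors at most $200\,\MSE^\star_{4\kappa}$ and $O(\kappa^2)\,\MSE^\star_{4\kappa}$. These factors do not depend on $n$, $\Q$, $\R$ or $h$.

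The threshold $\epsilon_\kappa$ is sharp. In Example~\ref{ex:main}, $\cE_\epsilon\to\sqrt{1+(\cos\varphi-\epsilon)_+^2}-1$ as $t\to0$. So $\MSE^\star_\kappa$ tends to zero if $\cos\varphi<\epsilon_\kappa$, and stays bounded away from zero if $\cos\varphi>\epsilon_\kappa$.

\section{Conclusions}

For strongly convex composite problems with random-walk drift, the optimal-transport gain plays the role of the Kalman gain. It is explicit and minimax within a factor of two, and with a constant drift covariance and bounded fourth moments its guarantee can be reached by self-tuning.

Three questions remain open. We do not know the exact constant when the drift is not slow. General drift models are treated only for smooth unconstrained costs. Finally, our upper bounds control the time-averaged error, and say nothing sharp about the error at the worst instant.

\appendix
\section{Proofs}

Throughout, $\e_k=\x_k-\xs_k$, $\bxi_k=\x_{k|k-1}-\xs_k$ and $\dd_k=\e_k-\bxi_k$.

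\subsection{Proof of Theorem~\ref{th:upper}}

Dividing $f$ and $g$ by $\mu$, we may take $\mu=1$. Then $\X+\I=\K^{-1}$ and $\Rt=\R$. For later use we allow a residual $\beps_k$ in the correction:
\[
\beps_k-\X\dd_k\in\nabla f(\x_k;\y_k)+\partial g(\x_k).
\]
By~\eqref{eq:incl} and strong monotonicity,
\begin{equation}\label{eq:mono}
\|\e_k\|^2\le\langle\beps_k-\X\dd_k-\rr_k,\e_k\rangle .
\end{equation}
Equivalently, $\|\e_k\|^2_{\K^{-1}}\le\langle\X\bxi_k-\rr_k,\e_k\rangle+\langle\beps_k,\e_k\rangle$. Young's inequality gives
\[
\|\e_k\|^2_{\K^{-1}}\le\|\X\bxi_k-\rr_k\|_\K^2+2\langle\beps_k,\e_k\rangle .
\]
Put $\W=\X\K\X=(\I-\K)^2\K^{-1}$. Since $\rr_k$ is centered given $\bxi_k$,
\begin{equation}\label{eq:diss}
\E\|\e_k\|^2_{\K^{-1}}\le\E\|\bxi_k\|_\W^2+\E\|\rr_k\|_\K^2+2\E\langle\beps_k,\e_k\rangle .
\end{equation}

In the theorem, $\beps_k=\bm0$ and $\bxi_k=\rho\e_{k-1}-\q_k$. All second moments are finite by induction, and $\E\|\bxi_k\|^2_\W\le\E\|\e_{k-1}\|_\W^2+\E\|\q_k\|_\W^2$. Sum~\eqref{eq:diss} over $k$ and use $\K^{-1}-\W=2\I-\K$:
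\[
\sum_{k=1}^T\E\|\e_k\|^2_{2\I-\K}\le\E\|\e_0\|_\W^2+\sum_{k=1}^T\big(\E\|\q_k\|_\W^2+\E\|\rr_k\|_\K^2\big).
\]
The error bound now follows from Assumption~\ref{as:noise}.

Next, $J(\K)=\frac12\tr[\K^{-1}\Q]+\frac12\tr[\K(\Q+\Rt)]-\tr\Q$ is convex on $\K\succ0$, and its stationarity condition is~\eqref{eq:OT}. Since $\D^2=\Q^{1/2}(\Q+\Rt)\Q^{1/2}$, the matrix $\K_\star$ solves~\eqref{eq:OT}, and
\[
\tr[\K_\star^{-1}\Q]=\tr[\K_\star(\Q+\Rt)]=\tr\D .
\]
Thus $J(\K_\star)=\cE$. The square root is operator monotone, so $\D\succeq\Q$ and $\K_\star\preceq\I$. \qed

\subsection{Proof of Proposition~\ref{prop:pert}}

Again take $\mu=1$. Let $\z^0=\x_{k|k-1},\dots,\z^C=\x_k$ be the inner iterates, and let $\z^\infty$ be the exact correction. The inner map contracts by $1-1/\kappa$. The residual is
\[
\beps_k=\nabla f(\z^C;\y_k)-\nabla f(\z^{C-1};\y_k)-L(\z^C-\z^{C-1}).
\]
Since $\|\dd_k\|\ge(1-\vartheta)\|\z^\infty-\z^0\|$, we have
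\[
\|\beps_k\|\le(L-1)\|\z^C-\z^{C-1}\|\le L\vartheta\|\z^1-\z^0\|\le2L\vartheta\|\z^\infty-\z^0\|\le\omega\|\dd_k\| .
\]
Second moments remain finite, because $\|\dd_k\|\le2\|\z^\infty-\z^0\|$.

Now $\bxi_k=\rho\e_{k-1}-\bb_k-\q_k$. Put $\beta=\Delta\|\X\|$. From $\W=(\I-\K)\X\preceq\X^2$ we get
\[
\|\rho\e_{k-1}-\bb_k\|_\W^2\le\|\e_{k-1}\|_\W^2+2\beta\|\e_{k-1}\|+\beta^2 .
\]
Let $s_T^2$ and $t_T^2$ be the averages of $\E\|\e_k\|^2$ and $\E\|\beps_k\|^2$ over $1\le k\le T$. Summing~\eqref{eq:diss} gives
\[
(2-\|\K\|)s_T^2\le2J(\K)+\beta^2+2s_T(\beta+t_T)+o(1).
\]
Hence $s_T\le\sqrt{2J(\K)/(2-\|\K\|)}+3\beta+2t_T+o(1)$. Finally, $\dd_k=\e_k-\rho\e_{k-1}+\q_k+\bb_k$ yields $t_T\le\omega(2s_T+\sqrt{\tr\Q}+\Delta)+o(1)$. Combine the two inequalities. \qed

\subsection{Supporting results for the lower bounds}

We use the following standard facts on the scalar model of Section~\ref{sec:smooth}. They follow from~\cite[Chapter~4]{AM}, applied to a minimal realization of $h$.
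\begin{itemize}
\item[(K1)] From a known initial state, the conditional variance of the signal given the observations so far converges to $p(q,r)$. The function $p$ is positively homogeneous, and $0<p(q,r)<r$.
\item[(K2)] The transfer function $w$ of the steady-state filter is stable, and so is $(1-w)h$. Its direct term is $p/r$, and $p=q\|(1-w)h\|_{\mathcal H_2}^2+r\|w\|_{\mathcal H_2}^2$.
\item[(K3)] On the unit circle, $|1-w|^2(q|h|^2+r)=r^2/\varsigma$, where $\varsigma\ge r$ is the innovation variance. In particular $\|1-w\|_{\mathcal H_\infty}\le1$.
\end{itemize}

We treat two classes of problems together.
\begin{itemize}
\item[(I)] The class defining $\MSE^\star$. Here we set $h_j=\rho^j$ (with $h_0=1$) and $\epsilon=0$, and we let $\nu>\mu$ be arbitrary.
\item[(II)] The class defining $\MSE^\star_\kappa$. Here we set $\epsilon=\epsilon_\kappa$ and $\nu=2\mu L/(\mu+L)$. Note that $\mu<\nu\le2\mu$ and $\nu^2=\epsilon^2\mu L$.
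\end{itemize}
Call a pair $(\uu,\w)$ \emph{admissible} if $\|\uu\|=1$, $\uu^\T\w=1$ and $\epsilon\|\w\|\le1$.

\begin{lemma}\label{lem:dual}
In either class, for every $\iota>0$ there are $\Y\succeq0$ and $\Z\succ0$ such that the minimax error is at least $\tr[\Y\Q]+\nu^{-2}\tr[\Z\R]-\iota$, and
\begin{equation}\label{eq:dual}
p(q,r)\le q\|\uu\|_\Y^2+r\|\w\|_\Z^2\qquad\text{for all $q,r>0$ and all admissible $(\uu,\w)$.}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a Hessian for each pair.} Given an admissible pair, put $\vv=\nu\w-\mu\uu$ and
\[
\HH=\mu\I+\frac{\vv\vv^\T}{\nu-\mu}.
\]
Then $\HH\succeq\mu\I$. Since $\vv^\T\uu=\nu-\mu$, we have $\HH\uu=\nu\w$. In class (II),
\[
\|\vv\|^2=\nu^2\|\w\|^2-2\mu\nu+\mu^2\le\mu L-2\mu\nu+\mu^2=(L-\mu)(\nu-\mu),
\]
so $\HH\preceq L\I$.

\emph{Step 2: time sharing.} For $\A,\B\succeq0$, let $V(\A,\B)$ be the supremum of $\sum_{i=1}^mp(q_i,r_i)$ over finite families of admissible pairs and positive numbers $q_i,r_i$ such that
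\[
\sum_iq_i\uu_i\uu_i^\T\preceq\A,\qquad\sum_ir_i\w_i\w_i^\T\preceq\B .
\]
The empty family has value zero. We claim that the minimax error is at least $V(\Q,\R/\nu^2)$.

Fix a nonempty family that is feasible for $(\Q,\R/\nu^2)$, with Hessians $\HH_i$ from Step 1. Take $g\equiv0$, $\ba_k=\bm0$ and $\xs_0=\bm0$. The data are pairs $\y=(i,\bm c)$, and $f(\x;\y)=\frac12\|\x-\bm c\|^2_{\HH_i}$. Cut time into blocks of length $N$, labeled cyclically by $i=1,\dots,m$. In a block with label $i$, let
\[
\q_k=\sqrt{mq_i}\,\alpha_k\uu_i,\qquad\y_k=\big(i,\ \xs_k+\sqrt{mr_i}\,\alpha_k'\uu_i\big),
\]
where all $\alpha_k,\alpha_k'$ are independent standard Gaussian variables. Then $\xs_k$ is the filtered optimizer, and $\rr_k=-\nu\sqrt{mr_i}\,\alpha_k'\w_i$. Assumption~\ref{as:noise} holds by feasibility of the family.

At the start of each block, reveal all past variables to the algorithm. What remains in the block is the scalar model along $\uu_i$, with variances $(mq_i,mr_i)$ and a known initial state. By (K1), its optimal average error over the block tends to $m\,p(q_i,r_i)$ as $N\to\infty$. Averaging over the $m$ labels proves the claim.

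\emph{Step 3: duality.} Since $p(q,r)\le r$ and $\|\w_i\|\ge1$, we have $0\le V(\A,\B)\le\tr\B$. The function $V$ is positively homogeneous and superadditive, hence concave. It therefore has a supergradient $(\Y,\Z)$ at the interior point $(\Q,\R/\nu^2)$. By homogeneity,
\[
V(\A,\B)\le\tr[\Y\A]+\tr[\Z\B]\qquad\text{for all }\A,\B\succeq0,
\]
with equality at $(\Q,\R/\nu^2)$. As $V\ge0$, both $\Y$ and $\Z$ are positive semidefinite. Taking $\A=q\uu\uu^\T$ and $\B=r\w\w^\T$ gives~\eqref{eq:dual}. Finally, add a small multiple of $\I$ to $\Z$.
\end{proof}

When $h_j=\rho^j$, the error $p$ is the positive solution of $1/p=1/(\rho^2p+q)+1/r$. For $\chi\in(0,1)$, the choice $q=1/(1-\chi)-\rho^2$, $r=1/\chi$ gives $p=1$. Write $y=\|\uu\|_\Y^2$ and $z=\|\w\|_\Z^2$. Then~\eqref{eq:dual} gives $1+\rho^2y\le y/(1-\chi)+z/\chi$. The infimum of the right side over $\chi$ is $(\sqrt y+\sqrt z)^2$, so
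\begin{equation}\label{eq:scalar}
(1-\rho^2)y+z+2\sqrt{yz}\ge1 .
\end{equation}
For $\rho=1$, the bound $2\sqrt{yz}\le\frac12+2yz$ turns this into
\begin{equation}\label{eq:scalar1}
\|\uu\|^2_{\I+2\Y}\,\|\w\|^2_{2\Z}\ge1\qquad\text{for all admissible }(\uu,\w).
\end{equation}
We also record that, for $0\prec\K\preceq\I$,
\begin{equation}\label{eq:Jlow}
\tr[(\K^{-1}-\I)\Q]+\nu^{-2}\tr[\K\R]\ \ge\ 2(\mu/\nu)^2J(\K)\ \ge\ 2(\mu/\nu)^2\cE(\Q,\R),
\end{equation}
because $\K^{-1}-\I\succeq(\I-\K)^2\K^{-1}$.

\subsection{Proof of Theorem~\ref{th:minimax}}

The upper bounds involving $\cE$ follow from Theorem~\ref{th:upper}. Pure prediction has $\E\|\e_k\|^2=\rho^2\E\|\e_{k-1}\|^2+\E\|\q_k\|^2$, so its error is at most $\tr\Q/(1-\rho^2)$.

For the lower bounds, apply Lemma~\ref{lem:dual} in class (I), and write $\Lambda=\tr[\Y\Q]+\nu^{-2}\tr[\Z\R]$. For every unit vector $\uu$, the vector $\w=\Z^{-1}\uu/\|\uu\|^2_{\Z^{-1}}$ gives an admissible pair with $z=1/\|\uu\|^2_{\Z^{-1}}$.

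\emph{(a)} Inequality~\eqref{eq:scalar1} gives $\Z^{-1}\preceq2(\I+2\Y)$. Put $\K=(\I+2\Y)^{-1}$. Then $\Y=\frac12(\K^{-1}-\I)$ and $\Z\succeq\frac12\K$. By~\eqref{eq:Jlow}, $\Lambda\ge(\mu/\nu)^2\cE$. Let $\iota\to0$ and $\nu\to\mu$.

Suppose now that $\Q\preceq\gamma^2\Rt$. By~\eqref{eq:OT}, $\K_\star\Rt\K_\star\preceq\gamma^2\Rt$. Testing this on an eigenvector of $\K_\star$ gives $\|\K_\star\|\le\gamma$. Also $\Q^2\preceq\gamma^2\Q^{1/2}\Rt\Q^{1/2}$, so $\tr\Q\le\gamma\cS$. The map $\A\mapsto\tr\A^{1/2}$ is monotone and subadditive, so $\cS\le\tr\D\le\cS+\tr\Q$. Hence $(1-\gamma)\cS\le\cE\le\cS$, which proves the second statement.

\emph{(b)} Let $\lambda=1-\rho^2\in(0,1]$. By~\eqref{eq:scalar}, either $\lambda y\ge\frac12$ or $z+2\sqrt{yz}\ge\frac12$. In the second case, $2\sqrt{yz}\le\frac14+4yz$ gives $1/z\le4+16y$. So at every $\uu$, at least one of the quadratic forms of
\[
\lambda\Y-\tfrac12\I\qquad\text{and}\qquad4\I+16\Y-\Z^{-1}
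\]
is nonnegative. Yuan's lemma~\cite{Yuan} states that two real symmetric matrices with this property have a positive semidefinite convex combination. Thus, for some $\theta\in[0,1]$,
\[
(1-\theta)\Z^{-1}+\tfrac\theta2\I\ \preceq\ 4(1-\theta)\I+\big(\theta\lambda+16(1-\theta)\big)\Y .
\]

If $\theta\lambda\le16(1-\theta)$, then $\theta<1$ and $\Z^{-1}\preceq4(\I+8\Y)$. With $\K=(\I+8\Y)^{-1}$ we have $\Y=\frac18(\K^{-1}-\I)$ and $\Z\succeq\frac14\K$. By~\eqref{eq:Jlow}, $\Lambda\ge\frac14(\mu/\nu)^2\cE$.

Otherwise $4(1-\theta)<\theta/4$, and $2\theta\lambda\Y\succeq\frac\theta4\I$. This gives $\Lambda\ge\tr\Q/(8\lambda)$. In both cases, let $\iota\to0$ and $\nu\to\mu$. \qed

\subsection{Proof of Theorem~\ref{th:stationary}}

We look for a subspace on which the problem splits into independent scalar problems. Recall that for $\rho=1$, the error $p(q,r)$ is the positive root of $p+p^2/q=r$.

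\emph{Step 1: a spectral bound.} Consider the symmetric matrix
\[
\LL=\begin{bmatrix}-\Q&\Q^{1/2}\Rt^{1/2}\\ \Rt^{1/2}\Q^{1/2}&\bm0\end{bmatrix}.
\]
The Schur complement of $-\Q$ is $\Rt\succ0$. So $\LL$ has exactly $n$ positive eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. We claim that $\sum_j\lambda_j\ge\cE$.

By~\eqref{eq:OT}, the matrix $\V=\Q^{-1/2}\K_\star\Rt^{1/2}$ has norm at most one. Hence $\N=[\V^\T\ \ \I]^\T$ satisfies $\N\N^\T\preceq2\I$, and
\[
2\sum_j\lambda_j\ge\tr[\N^\T\LL\N]=\tr\big[(2\K_\star-\K_\star^2)\Rt\big].
\]
Work in an orthonormal eigenbasis of $\K_\star$, with eigenvalues $\chi_i\in(0,1]$. The diagonal of~\eqref{eq:OT} reads $(1-\chi_i^2)Q_{ii}=\chi_i^2\tilde R_{ii}$. Substituting in~\eqref{eq:J},
\[
2\cE=\sum_i\frac{2\chi_i}{1+\chi_i}\tilde R_{ii}\le\sum_i\chi_i(2-\chi_i)\tilde R_{ii},
\]
because $(2-\chi)(1+\chi)\ge2$ on $[0,1]$. This proves the claim.

\emph{Step 2: choice of the subspace.} The matrix $\LL-\lambda_j\I$ has at least $j$ nonnegative eigenvalues. Its lower right block is $-\lambda_j\I\prec0$. The Schur complement of that block is congruent to $\Rt-\lambda_j\I-\lambda_j^2\Q^{-1}$. So there is a $j$-dimensional subspace $E_j$ on which
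\begin{equation}\label{eq:Ej}
\|\uu\|_{\Rt}^2\ge\lambda_j\|\uu\|^2+\lambda_j^2\|\uu\|^2_{\Q^{-1}} .
\end{equation}

For $i=1,\dots,m=\lceil n/3\rceil$, choose a unit vector $\uu_i\in E_{3i-2}$ orthogonal to $\uu_l$, $\Q^{-1}\uu_l$ and $\Rt\uu_l$ for all $l<i$. This is possible because there are only $3i-3$ conditions. Put $q_i=1/\|\uu_i\|^2_{\Q^{-1}}$, $r_i=\|\uu_i\|^2_{\Rt}$ and $\U=[\uu_1\cdots\uu_m]$. The vectors $\sqrt{q_i}\,\Q^{-1/2}\uu_i$ are orthonormal. Therefore
\[
\U^\T\U=\I,\qquad\U\,{\rm diag}(q_i)\,\U^\T\preceq\Q,\qquad\U^\T\Rt\U={\rm diag}(r_i).
\]
By~\eqref{eq:Ej}, $p(q_i,r_i)\ge\lambda_{3i-2}$. Together with Step 1,
\[
\sum_ip(q_i,r_i)\ge\tfrac13\sum_j\lambda_j\ge\tfrac13\cE .
\]

\emph{Step 3: the problem.} Let $g$ be the indicator of the range of $\U$. Take $\ba_k=\bm0$, $\xs_0=\bm0$ and i.i.d.\ $\q_k\sim\mathcal N(\bm0,\U\,{\rm diag}(q_i)\,\U^\T)$. Let $\bm n_k\sim\mathcal N(\bm0,\tau(\I-\U\U^\T))$ be i.i.d.\ and independent of the $\q_k$. Set $\cY_k=\mathcal N(\xs_k+\bm n_k,\Rt)$.

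The filtered optimizer is the projection of the mean of $\cY_k$ on the subspace, which is $\xs_k$. Also $\rr_k\sim\mathcal N(\bm0,\R)$. The algorithm sees $\xs_k$ in white Gaussian noise of covariance $\Rt+\tau(\I-\U\U^\T)$.

Fix $c\in(0,1)$. A Schur complement shows that, for large $\tau$, this covariance dominates $c\,\U\,{\rm diag}(r_i)\,\U^\T$. The data can then be simulated, by adding independent noise, from $m$ independent scalar models with variances $(q_i,cr_i)$. By (K1), every algorithm has $\MSE\ge\sum_ip(q_i,cr_i)$. Take $c$ close to one. \qed

\subsection{Proof of Theorem~\ref{th:tuning}}

Let $A_T=\sum_{k=1}^T\E\|\e_k\|^2$. As in~\eqref{eq:mono},
\begin{equation}\label{eq:mono2}
\mu\|\e_k\|^2\le-\langle\X_k\dd_k+\rr_k,\e_k\rangle .
\end{equation}
This implies $\mu\|\e_k\|\le\|\X_k\bxi_k-\rr_k\|$. Each $\X_k$ is bounded, so $A_T$ is finite. We write $o_T$ for any quantity that is $o(T+A_T)$. Since $\dd_k=\e_k-\e_{k-1}+\q_k$, we have $\sum_{k\le T}\E\|\dd_k\|^2=O(T+A_T)$.

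\emph{Step 1: the covariance estimate.} By~\eqref{eq:incl}, $\|\tilde\x_k-\xs_k\|\le\|\rr_k\|/\mu$. So $\bm\delta_j$ differs from $\bm s_j=\sum_{(j-1)^2<i\le j^2}\q_i$ by a vector with bounded second moment.

The matrices $\bm s_j\bm s_j^\T-(2j-1)\Q_0$ are martingale differences. Their second moments are $O(j^2)$, by Burkholder's inequality. Their sum over $2\le j\le m$ therefore has expected norm $O(m^{3/2})$. Replacing $\bm s_j$ by $\bm\delta_j$ costs $O(\sum_{j\le m}\sqrt j)=O(m^{3/2})$. For large $k$, the projection $\Pi_k$ fixes $\Q_0$. Hence
\begin{equation}\label{eq:Qhat}
\E\|\Pi_k[\hat\Q_k]-\Q_0\|_F=O(k^{-1/4}).
\end{equation}

\emph{Step 2: dissipation.} Let $\Gam_k=\bar\dd_k\bar\dd_k^\T-\Pi_k[\hat\Q_k]$. Then $\|\Gam_k\|_F\le2k^{1/5}$, and so $\|\X_{k+1}-\X_k\|_F\le2k^{-3/10}$. Rewrite~\eqref{eq:mono2} as
\[
2\mu\|\e_k\|^2\le\|\bxi_k\|^2_{\X_k}-\|\e_k\|^2_{\X_k}-\|\dd_k\|^2_{\X_k}-2\langle\rr_k,\e_k\rangle .
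\]
The matrix $\X_k$ is $\cF_{k-1}$-measurable, so $\E\|\bxi_k\|^2_{\X_k}=\E\|\e_{k-1}\|^2_{\X_k}+\E\langle\X_k,\Q_0\rangle$. Also $\E\langle\rr_k,\e_k\rangle=\E\langle\rr_k,\dd_k\rangle$ and $\|\dd_k\|_{\X_k}\ge\|\bar\dd_k\|_{\X_k}$. After summation, the terms $\E\|\e_{k-1}\|^2_{\X_k}-\E\|\e_k\|^2_{\X_k}$ leave at most $\sum_{k<T}2k^{-3/10}\E\|\e_k\|^2=o_T$. Therefore
\begin{equation}\label{eq:step2}
2\mu A_T\le\sum_{k\le T}\E\big[\langle\X_k,\Q_0-\bar\dd_k\bar\dd_k^\T\rangle-2\langle\rr_k,\dd_k\rangle\big]+o_T .
\end{equation}

\emph{Step 3: comparison with a fixed matrix.} This is the regret argument of~\cite{Zinkevich}. Fix $\X\succeq0$. For $k$ so large that $\Pi_k$ fixes $\X$, nonexpansiveness gives
\[
\langle\Gam_k,\X-\X_k\rangle\le\frac{\sqrt k}2\big(\|\X_k-\X\|_F^2-\|\X_{k+1}-\X\|_F^2\big)+\frac{\|\Gam_k\|_F^2}{2\sqrt k}.
\]
Since $\|\X_k-\X\|_F=O(k^{1/10})$, summation by parts yields $\sum_{k\le T}\langle\Gam_k,\X-\X_k\rangle\le O(T^{9/10})$ on every sample path. With~\eqref{eq:Qhat}, this lets us replace $\X_k$ by $\X$ in~\eqref{eq:step2}, at a cost $o(T)$.

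\emph{Step 4: removing the truncation.} For any vector $\w$,
\[
\|\w\|\,\|\dd_k-\bar\dd_k\|\le k^{-1/20}\|\w\|\,\|\dd_k\|^{3/2}\le k^{-1/20}\big(\|\w\|^4+\|\dd_k\|^2\big).
\]
Let $\vv_k$ be random vectors with bounded fourth moments. Use $-\|\bar\dd_k\|_\X^2\le\|\vv_k\|_\X^2-2\langle\X\vv_k,\bar\dd_k\rangle$, and apply the last display with $\w=\X\vv_k$. We obtain
\begin{equation}\label{eq:master}
2\mu A_T\le\sum_{k\le T}\E\big[\tr[\X\Q_0]+\|\vv_k\|_\X^2-2\langle\X\vv_k+\rr_k,\dd_k\rangle\big]+o_T .
\end{equation}

\emph{Step 5: two choices.} First take the matrix $\X\succ0$ with $\X\Q\X=\R$, and $\vv_k=-\X^{-1}\rr_k$. Then $\tr[\X\Q]=\tr[\X^{-1}\R]=\mu\cS$. So~\eqref{eq:master} gives $A_T\le T\cS+o_T$, that is, $\MSE\le\cS$.

Second, take $\X=\mu(\K_\star^{-1}-\I)$ and $\vv_k=\K_\star(\q_k-\rr_k/\mu)$. Then $\X\vv_k+\rr_k=\mu(\q_k-\vv_k)$, which is uncorrelated with $\e_{k-1}$. Hence
\[
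-2\E\langle\X\vv_k+\rr_k,\dd_k\rangle=2\mu\E\langle\vv_k-\q_k,\e_k+\q_k\rangle\le\mu\E\big[\|\e_k\|^2+\|\vv_k\|^2-\|\q_k\|^2\big],
\]
where we used $2\langle\vv_k-\q_k,\e_k\rangle\le\|\vv_k-\q_k\|^2+\|\e_k\|^2$. The $k$-th term of~\eqref{eq:master} is thus at most
\[
\mu\E\|\e_k\|^2+\mu\tr\big[(\K_\star^{-1}-2\I+\K_\star)\Q_0\big]+\mu^{-1}\E\|\rr_k\|^2_{\K_\star}.
\]
It follows that $A_T\le2TJ(\K_\star)+o_T$, that is, $\MSE\le2\cE$. \qed

\subsection{A splitting lemma}

Splittings of bilinear forms of the following kind are known in operator space theory; see~\cite{PS}. We include a proof of the real version that we need.

\begin{lemma}\label{lem:split}
Let $\A,\B\succ0$ and $\epsilon>0$. Suppose that $\uu^\T\w\le\epsilon\|\uu\|\|\w\|+\|\uu\|_\A\|\w\|_\B$ for all $\uu,\w\in\reals^n$. Then some matrix $\M$ satisfies $\|\I-\M\|\le\epsilon$ and $\M^\T\A^{-1}\M\preceq\B$.
\end{lemma}

\begin{proof}
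We must show that $\I$ lies in the sum of the compact convex sets $\{\M':\|\M'\|\le\epsilon\}$ and $\{\M:\|\A^{-1/2}\M\B^{-1/2}\|\le1\}$. By separation, it suffices to prove
\[
\tr\N\le\epsilon\|\N\|_*+\|\A^{1/2}\N\B^{1/2}\|_*
\]
for all $\N$. By continuity we may take $\N$ invertible.

Let $\Sig_1$ and $\Sig_2$ be the diagonal matrices of singular values of $\N$ and $\A^{1/2}\N\B^{1/2}$. The two singular value decompositions give factorizations $\N=\U_1\W_1^\T=\U_2\W_2^\T$ with
\[
\U_1^\T\U_1=\W_1^\T\W_1=\Sig_1,\qquad\U_2^\T\A\U_2=\W_2^\T\B\W_2=\Sig_2 .
\]
Put $\Gam=\U_1^{-1}\U_2$, so that $\W_1=\W_2\Gam^\T$. Take orthonormal bases $(\vv_i)$, $(\vv_i')$ and numbers $\gamma_i>0$ with $\Gam\vv_i'=\gamma_i\vv_i$ and $\Gam^\T\vv_i=\gamma_i\vv_i'$. Define
\[
\uu_i=\U_1\vv_i=\gamma_i^{-1}\U_2\vv_i',\qquad\w_i=\W_1\vv_i=\gamma_i\W_2\vv_i' .
\]
Then $\N=\sum_i\uu_i\w_i^\T$. Moreover $\sum_i\|\uu_i\|\|\w_i\|=\tr\Sig_1$ and $\sum_i\|\uu_i\|_\A\|\w_i\|_\B=\tr\Sig_2$. Apply the hypothesis to each pair $(\uu_i,\w_i)$ and add.
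\end{proof}

\subsection{Proof of Theorem~\ref{th:smooth}}

\emph{Upper bounds.} For two points $\x,\x'$, let $\e=\x-\x'$ and $\bphi=\nabla f(\x;\y)-\nabla f(\x';\y)$. By~\cite[Theorem~2.1.12]{Nesterov},
\[
(\mu+L)\langle\bphi,\e\rangle\ge\|\bphi\|^2+\mu L\|\e\|^2 .
\]
Hence $\langle\bphi,\e\rangle\ge\epsilon_\kappa\|\bphi\|\|\e\|$. If $\|\I-\M\|\le\epsilon$, it follows that $\langle\M\bphi,\e\rangle\ge\delta\langle\bphi,\e\rangle$. Also $\|\M\|\le2$ and $\|\bphi\|^2\le L\langle\bphi,\e\rangle$. So $\mm=\M\bphi/(\delta\mu)$ satisfies
\begin{equation}\label{eq:sector}
\langle\mm,\e\rangle\ge\|\e\|^2,\qquad\|\mm\|^2\le4\kappa\delta^{-2}\langle\mm,\e\rangle .
\end{equation}

(a) The map $\delta^{-1}\M\nabla f(\cdot;\y_k)$ is Lipschitz and $\mu$-strongly monotone, so the correction is well defined. Its value at $\xs_k$ is $\delta^{-1}\M\rr_k$. The proof of Theorem~\ref{th:upper} uses the cost only through strong monotonicity, so it applies with this noise. With the gain $\K_\star$ of the pair $(\Q,\M\R\M^\T)$, it gives $\MSE\le2\delta^{-2}\cE(\Q,\M\R\M^\T)$.

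(b) By (K1) and (K2), the direct term $\W_0$ of $\mathsf W$ is symmetric and satisfies $0\prec\W_0\prec\I$. Step $k$ of~\eqref{eq:bank} prescribes the value of $(\W_0^{-1}-\I)\x_k+\z_k$. This is a Lipschitz and strongly monotone function of $\x_k$, so the filter is well defined.

Write $\z_k=\mm_k+\M\rr_k/(\delta\mu)$, where $(\mm_k,\e_k)$ satisfies~\eqref{eq:sector}. Then~\eqref{eq:bank} becomes
\[
\e=\e^0-\mathsf W(\mm-\e),\qquad\e^0:=-(\mathsf I-\mathsf W)(\xs-\ba)-\frac1{\delta\mu}\mathsf W\M\rr .
\]
Equivalently, $\mm-\e^0=(\mathsf I-\mathsf W)(\mm-\e)$.

Use the inner product $\langle\uu,\vv\rangle_T=\sum_{k\le T}\uu_k^\T\vv_k$ on sequences. By causality and (K3), $\|\mm-\e^0\|_T\le\|\mm-\e\|_T$. Expanding and using~\eqref{eq:sector},
\[
\langle\mm,\e\rangle_T\le2\langle\mm,\e\rangle_T-\|\e\|_T^2\le2\langle\mm,\e^0\rangle_T\le\frac{4\sqrt\kappa}\delta\,\langle\mm,\e\rangle_T^{1/2}\,\|\e^0\|_T .
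\]
So $\|\e\|_T^2\le\langle\mm,\e\rangle_T\le16\kappa\delta^{-2}\|\e^0\|_T^2$ on every sample path.

The vectors $\q_1,\rr_1,\q_2,\rr_2,\dots$ are centered and pairwise uncorrelated. By (K2) and Assumption~\ref{as:noise},
\[
\limsup_{T\to\infty}\frac1T\E\|\e^0\|_T^2\le\delta^{-2}\sum_ip\big(\uu_i^\T\Q\uu_i,\ \uu_i^\T\M\Rt\M^\T\uu_i\big).
\]
Take the infimum over $\M$ and the basis.

\medskip
\emph{Lower bounds.} Apply Lemma~\ref{lem:dual} in class (II). From here on, $\epsilon=\epsilon_\kappa$.

(a) If $\uu^\T\w>\epsilon\|\uu\|\|\w\|$, then $(\uu,\w)$ can be rescaled to an admissible pair. In that case~\eqref{eq:scalar1} gives $\uu^\T\w\le\|\uu\|_{\I+2\Y}\|\w\|_{2\Z}$. So Lemma~\ref{lem:split} applies with $\A=\I+2\Y$ and $\B=2\Z$.

With $\K=\A^{-1}$, it gives a matrix $\M$ with $\|\I-\M\|\le\epsilon$ and $\Z\succeq\frac12\M^\T\K\M$. This $\M$ is invertible, because $\epsilon<1$. Apply~\eqref{eq:Jlow} with $\M\R\M^\T$ in place of $\R$:
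\[
\tr[\Y\Q]+\nu^{-2}\tr[\Z\R]\ge(\mu/\nu)^2\,\cE(\Q,\M\R\M^\T)\ge\tfrac14\cE_\epsilon .
\]
Let $\iota\to0$.

(b) For $y\ge0$, define $\zeta(y)=\sup_{q>0}[p(q,1)-yq]$. This function is nonincreasing, with values in $[0,1]$. By homogeneity,
\begin{equation}\label{eq:conj}
p(q,r)\le yq+\zeta(y)r\qquad\text{for all }y\ge0 .
\end{equation}
By~\eqref{eq:dual}, every admissible pair satisfies $\zeta(\|\uu\|_\Y^2)\le\|\w\|_\Z^2$.

We check the hypothesis of Lemma~\ref{lem:split} for
\[
\A=(\zeta(\Y)+\iota\I)^{-1},\qquad\B=\epsilon^{-2}\Z+\iota\I .
\]
Fix a unit vector $\w$ and put $\sigma=\epsilon^{-2}\|\w\|_\Z^2$. Let $E$ be the span of the eigenvectors of $\Y$ whose eigenvalues $y$ have $\zeta(y)>\sigma$. Every unit $\uu\in E$ has $\zeta(\|\uu\|_\Y^2)>\sigma$, by monotonicity of $\zeta$. If such a $\uu$ had $\uu^\T\w\ge\epsilon$, the pair $(\uu,\w/\uu^\T\w)$ would be admissible and would give $\zeta(\|\uu\|^2_\Y)\le\sigma$. Hence $\uu^\T\w\le\epsilon\|\uu\|$ on $E$. On $E^\perp$ we have
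\[
\uu^\T\w\le\|\uu\|\le\sqrt{\sigma+\iota}\,\|\uu\|_\A=\|\uu\|_\A\|\w\|_\B .
\]
The decomposition $E\oplus E^\perp$ is orthogonal for both $\|\cdot\|$ and $\|\cdot\|_\A$, so the hypothesis holds.

We obtain a matrix $\M$ with $\|\I-\M\|\le\epsilon$ and $\M^\T\zeta(\Y)\M\preceq\B$. Evaluate the sum defining $\cB_\epsilon$ at this $\M$ and an eigenbasis of $\Y$. By~\eqref{eq:conj} and $\nu^2=\kappa\epsilon^2\mu^2$,
\[
\cB_\epsilon\le\tr[\Y\Q]+\tr[\B\Rt]\le\kappa\big(\tr[\Y\Q]+\nu^{-2}\tr[\Z\R]\big)+\iota\tr\Rt\le\kappa(\MSE^\star_\kappa+\iota)+\iota\tr\Rt .
\]
Let $\iota\to0$. \qed

\begin{thebibliography}{99}\small

\bibitem{survey} A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, and G. B. Giannakis, ``Time-varying convex optimization: Time-structured algorithms and applications,'' \emph{Proceedings of the IEEE}, vol.~108, 2020.

\bibitem{SM} A. Simonetto and P. Massioni, ``Nonlinear optimization filters for stochastic time-varying convex optimization,'' arXiv:2301.13646, 2023.

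\bibitem{BCS} N. Bastianello, R. Carli, and A. Simonetto, ``Extrapolation-based prediction-correction methods for time-varying convex optimization,'' arXiv:2004.11709.

\bibitem{Maity} S. Maity, D. Mukherjee, M. Banerjee, and Y. Sun, ``Predictor-corrector algorithms for stochastic optimization under gradual distribution shift,'' in \emph{ICLR}, 2023.

\bibitem{Cutler} J. Cutler, D. Drusvyatskiy, and Z. Harchaoui, ``Stochastic optimization under distributional drift,'' \emph{Journal of Machine Learning Research}, vol.~24, 2023.

\bibitem{Besbes} O. Besbes, Y. Gur, and A. Zeevi, ``Non-stationary stochastic optimization,'' \emph{Operations Research}, vol.~63, 2015.

\bibitem{Sarkar} A. Sarkar, N. Mandal, and M. T. Wells, ``Minimax optimality of Shampoo for nonstationary stochastic optimization,'' arXiv:2610.16923, 2026.

\bibitem{Khodadadian} S. Khodadadian, ``Stochastic tracking of drifting affine fixed points,'' arXiv:2610.25699, 2026.

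\bibitem{Casti} U. Casti and S. Zampieri, ``Stochastic models for online optimization,'' arXiv:2411.19056, 2024.

\bibitem{BR} A. Benveniste and G. Ruget, ``A measure of the tracking capability of recursive stochastic algorithms with constant gains,'' \emph{IEEE Transactions on Automatic Control}, vol.~27, 1982.

\bibitem{LG} L. Ljung and S. Gunnarsson, ``Adaptation and tracking in system identification: A survey,'' \emph{Automatica}, vol.~26, 1990.

\bibitem{DJ} B. Delyon and A. Juditsky, ``Asymptotical study of parameter tracking algorithms,'' \emph{SIAM Journal on Control and Optimization}, vol.~33, 1995.

\bibitem{Livieri} G. Livieri and G. Palmari, ``Proper-score observation-driven filters: Tracking efficiency, estimation, and continuous-time limits,'' arXiv:2608.02828, 2026.

\bibitem{Donker} S. Donker van Heel, R.-J. Lange, B. van Os, and D. van Dijk, ``Gradient-based filtering under misspecification: Stability and error bounds,'' arXiv:2502.05021, 2025.

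\bibitem{Olkin} I. Olkin and F. Pukelsheim, ``The distance between two random vectors with given dispersion matrices,'' \emph{Linear Algebra and its Applications}, vol.~48, 1982.

\bibitem{Kyle} L. C. Garc\'ia del Molino, I. Mastromatteo, M. Benzaquen, and J.-P. Bouchaud, ``The multivariate Kyle model: More is different,'' arXiv:1806.07791, 2018.

\bibitem{Mehra} R. K. Mehra, ``Approaches to adaptive filtering,'' \emph{IEEE Transactions on Automatic Control}, vol.~17, 1972.

\bibitem{Safonov} M. G. Safonov and M. Athans, ``Robustness and computational aspects of nonlinear stochastic estimators and regulators,'' \emph{IEEE Transactions on Automatic Control}, vol.~23, 1978.

\bibitem{AM} B. D. O. Anderson and J. B. Moore, \emph{Optimal Filtering}. Prentice-Hall, 1979.

\bibitem{Yuan} Y. Yuan, ``On a subproblem of trust region algorithms for constrained optimization,'' \emph{Mathematical Programming}, vol.~47, 1990.

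\bibitem{Zinkevich} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{ICML}, 2003.

\bibitem{PS} G. Pisier and D. Shlyakhtenko, ``Grothendieck's theorem for operator spaces,'' \emph{Inventiones Mathematicae}, vol.~150, 2002.

\bibitem{Nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\end{thebibliography}
\end{document}
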